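# A short proof of the iterated logarithm rate for M-estimators in nonlinear autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liebscher (J. Multivariate Anal. 84 (2003) 247) studied M-estimators in stationary, geometrically ergodic autoregressive models with a compact parameter set. He assumed Lipschitz and moment conditions and quadratic growth of the expected loss around its unique minimizer. He obtained the almost sure rate $(\ln n/n)^{1/2}$, and the rate $(\ln\ln n/n)^{1/2}$ under further smoothness and density conditions. We give a short proof of the second rate which does not need these further conditions. It uses one nonnegative supermartingale and the binary expansion of the parameter. Continuous threshold models serve as an example.

*AMS subject classifications:* primary 62M10; secondary 62F12, 60F15

*Keywords:* Nonlinear autoregression; M-estimators; Iterated logarithm; Supermartingales; Threshold models

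## 1. Introduction

This paper gives a simple proof of the main results of Liebscher [9] on the strong convergence of M-estimators in nonlinear autoregressive models. We derive the conclusion of his Theorem 2.3, the iterated logarithm rate, from the weaker assumptions of his Theorem 2.2. One argument therefore proves both theorems.

The result is stated in Section 2 and proved in Section 4. The proof in [9], the only earlier one known to us, has three stages:

1. Consistency is taken from a uniform law of large numbers.
2. Truncation, a covering argument and a Bernstein inequality for mixing sequences give the rate $(\ln n/n)^{1/2}$.
3. The criterion is linearized, the observations near points of nondifferentiability are treated separately, and Rio's law of the iterated logarithm is applied to the linear term.

We need none of these stages. Lemma 4.1 bounds countably many averages at once by the terms of a single supermartingale. Lemma 4.2 adds up these bounds along the binary digits of the parameter, and the theorem follows in a few lines. Three standard results are quoted: the ergodic theorem, the convergence of nonnegative supermartingales, and the exponential mixing of geometrically ergodic chains, which is also used in [9]. No concentration inequality, law of the iterated logarithm or empirical process theorem is assumed.

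In Section 3 we apply the result to identifiable continuous threshold models. Since the loss need not be differentiable, least absolute deviations can be treated together with least squares.

For independent observations, laws of the iterated logarithm for M-estimators were proved by Arcones [1] and by He and Wang [8]. Schreuder et al. [15] give nonasymptotic versions for convex losses, and Banholzer et al. [2] derive almost sure rates from limit theorems in Banach spaces. Nguyen et al. [11] allow discontinuous criteria; under quadratic growth their bound for minimizers has order $(\ln\ln n/n)^{1/4}$. These results do not cover the dependent observations considered here.

The tools that we combine are known. The martingale approximation by the Poisson equation is due to Gordin and Lifšic [7]. Our exponential supermartingale is a crude form of those of Bercu and Touati [3] and Delyon [6]. Wintenberger [18] proved a related inequality for Markov chains at a fixed sample size, using coupling and transport. The use of mixtures of supermartingales for iterated logarithm bounds is described by Robbins [14]; see also de la Peña et al. [5]. Lemma 4.2 is Kolmogorov's dyadic chaining with suitable weights. For independent data, chaining gives the rate $n^{-1/2}$ in probability for Lipschitz criteria [17, Corollary 5.53], and Oliveira and Thompson [13] combined it with self-normalization. Our last step is the elementary comparison behind Shapiro's variational principle [16].

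## 2. Main result

Let $\{X_t\}_{t\geqslant 1}$ be a strictly stationary sequence with

$$X_{t+1}=g(\tilde X_t\mid\theta_0)+\varepsilon_{t+1},\qquad \tilde X_t=(X_t,\dots,X_{t-p+1})^\top\qquad(t\geqslant p).\tag{2.1}$$

The errors $\varepsilon_{p+1},\varepsilon_{p+2},\dots$ are independent of each other and of $\tilde X_p$. By stationarity they have a common distribution $\nu$. The parameter $\theta_0$ belongs to a compact set $\Theta\subset\mathbb R^q$, and $g:\mathbb R^p\times\Theta\to\mathbb R$ is measurable. For a loss function $\rho:\mathbb R\to\mathbb R$, let

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\sum_{t=p}^{n-1}\rho\bigl(X_{t+1}-g(\tilde X_t\mid\theta)\bigr),\qquad \Phi(\theta)=\mathbb E\rho\bigl(X_{t+1}-g(\tilde X_t\mid\theta)\bigr).$$

The following assumptions are those of [9, Theorem 2.2]. We have included condition (2.6) of that paper in Condition $\mathscr A$.

**Condition $\mathscr L$.** There are constants $L_\rho,L_g>0$, $\tau\geqslant0$, $\zeta\in[0,1]$ and $\gamma>2(\tau+1)$ such that $\mathbb E|\varepsilon_t|^\gamma<\infty$, $\mathbb E\|\tilde X_t\|^\gamma<\infty$ and

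$$|\rho(z)-\rho(z')|\leqslant L_\rho(|z|^\tau+|z'|^\tau+1)|z-z'|\qquad(z,z'\in\mathbb R),$$

$$|g(x\mid\theta)-g(x\mid\theta')|\leqslant L_g(\|x\|^\zeta+1)\|\theta-\theta'\|\qquad(x\in\mathbb R^p,\ \theta,\theta'\in\Theta).$$

**Condition $\mathscr A$.** The point $\theta_0$ is the unique minimizer of $\Phi$ on $\Theta$. For some $\alpha>0$ and some neighbourhood $U$ of $\theta_0$,

$$\Phi(\theta)\geqslant\Phi(\theta_0)+\alpha\|\theta-\theta_0\|^2\qquad(\theta\in U\cap\Theta).$$

Denote by $P$ and $\pi$ the transition kernel and the stationary distribution of the Markov chain $\{\tilde X_t\}$. Write $\|\cdot\|_{\rm TV}$ for the total mass of the variation of a signed measure. The chain is *geometrically ergodic* if there is $\kappa\in(0,1)$ such that $\|P^k(x,\cdot)-\pi\|_{\rm TV}=O(\kappa^k)$ for $\pi$-almost every $x$, where the constant may depend on $x$. By Nummelin and Tuominen [12, Theorem 2.1] (see also [4, Theorem 3.7]), this implies that

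$$\beta_k:=\int\|P^k(x,\cdot)-\pi\|_{\rm TV}\,\pi(\mathrm dx)\to0\quad\text{exponentially fast.}\tag{2.2}$$

**Theorem 2.1.** *Let Conditions $\mathscr L$ and $\mathscr A$ hold, and let $\{\tilde X_t\}$ be geometrically ergodic. Then there is a nonrandom constant $C_0$ such that*

$$\|\hat\theta_n-\theta_0\|\leqslant C_0\sqrt{\frac{\ln\ln n}{n}}\qquad\text{a.s. for } n\geqslant n_0(\omega).$$

This statement contains Theorems 2.2 and 2.3 of [9]. It does not require the differentiability and additional moments of Condition $\mathscr L'$ in [9], a density of $\tilde X_t$, or that $\theta_0$ be an inner point of $\Theta$.

The order cannot be improved in general. Take $g(x\mid\theta)=\theta$, $\rho(z)=z^2$, standard normal errors and an inner point $\theta_0$. Then $\hat\theta_n$ is eventually a sample mean, and the classical law of the iterated logarithm applies.

## 3. Threshold models

Fix a delay $d\in\{1,\dots,p\}$. The continuous threshold model with $l$ regimes is model (2.1) with

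$$g(x\mid\theta)=\bar a_0+\sum_{i=1}^p\bar a_ix_i+\sum_{k=2}^l\bar b_k(x_d-\bar r_{k-1})^+,\tag{3.1}$$

where $\theta=(\bar a_0,\dots,\bar a_p,\bar b_2,\dots,\bar b_l,\bar r_1,\dots,\bar r_{l-1})^\top$ ranges over a compact set $\Theta$. The components of $\theta_0$ are written without bars. The next condition makes them identifiable.

**Condition $\mathscr T$.** The vector $\tilde X_t$ has an everywhere positive density, $b_2,\dots,b_l$ are nonzero, and $\bar r_1<\dots<\bar r_{l-1}$ for every $\theta\in\Theta$.

**Corollary 3.1.** *In model (3.1), let $\{\tilde X_t\}$ be stationary and geometrically ergodic, let Condition $\mathscr T$ hold, and let $\mathbb E|\varepsilon_t|^\gamma+\mathbb E\|\tilde X_t\|^\gamma<\infty$. Assume one of the following:*

(i) *$\rho(z)=z^2$, $\gamma>4$ and $\mathbb E\varepsilon_t=0$;*

(ii) *$\rho(z)=|z|$, $\gamma>2$, and $\varepsilon_t$ has median $0$ and a density which is continuous and positive at $0$.*

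*Then the conclusion of Theorem 2.1 holds.*

Case (i) corresponds to [9, Corollary 3.1], which is stated with a different Condition $\mathscr T$. For the loss in case (ii), the theorems of [9] give only the rate $(\ln n/n)^{1/2}$.

## 4. Proofs

We work under the assumptions of Theorem 2.1 until that theorem is proved. On $\mathbb R^q$ we use the maximum norm. After a shift and a rescaling of the parameter, which change only constants, we have $\theta_0=0$ and $\|\theta\|<1$ on $\Theta$.

The pairs $Y_t=(\tilde X_{t+p-1},\varepsilon_{t+p})$, $t\geqslant1$, form a stationary Markov chain with marginal distribution $\mu=\pi\otimes\nu$. Let $Q$ be its kernel, and write $\mu f=\int f\,\mathrm d\mu$. By (2.1), $\tilde X_{t+p}=T(Y_t)$ for a fixed map $T$, and $Q^k(y,\cdot)=P^{k-1}(T(y),\cdot)\otimes\nu$ for $k\geqslant1$. Hence

$$\Delta_k(y):=\|Q^k(y,\cdot)-\mu\|_{\rm TV}$$

has mean $\mu\Delta_k=\beta_{k-1}$, which decays exponentially by (2.2). In particular, $\{Y_t\}$ is mixing and therefore ergodic.

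Put $m_\theta(x,z)=\rho(z+g(x\mid0)-g(x\mid\theta))$. Then $\Phi(\theta)=\mu m_\theta$, and $\hat\theta_{n+p}$ minimizes $\sum_{t=1}^nm_\theta(Y_t)$ over $\Theta$. Condition $\mathscr L$ gives

$$|m_\theta-m_{\theta'}|\leqslant M\|\theta-\theta'\|,\qquad M(x,z)=\mathrm{const}\cdot(1+\|x\|+|z|)^{\tau+1},\tag{4.1}$$

and $M\in L^s(\mu)$ with $s=\gamma/(\tau+1)>2$. For $\theta\notin\Theta$ define $m_\theta=\inf_{\theta'}(m_{\theta'}+M\|\theta-\theta'\|)$, where $\theta'$ runs through a countable dense subset of $\Theta$. With this extension (McShane [10]), (4.1) holds on all of $\mathbb R^q$.

From now on $n\geqslant16$, so that $\ln\ln n\geqslant1$. We write

$$\delta_n(f)=\frac1n\sum_{t=1}^nf(Y_t)-\mu f,\qquad c_n=\sqrt{\frac{\ln\ln n}{n}}.$$

**Lemma 4.1.** *Let $\{f_i\}$ be a countable family of measurable functions with $|f_i|\leqslant M$, and let the numbers $w_i\geqslant1$ satisfy $\sum_i1/w_i<\infty$. There is a nonrandom $K$ such that almost surely, for all large $n$ and simultaneously for all $i$,*

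$$\delta_n(f_i)\leqslant Kc_n\Bigl(1+\frac{\ln w_i}{\ln\ln n}\Bigr).$$

**Proof.** (a) *Reduction to martingales.* The Cauchy–Schwarz inequality for the measure $|Q^k(y,\cdot)-\mu|\leqslant Q^k(y,\cdot)+\mu$ gives

$$|Q^kf_i-\mu f_i|\leqslant H_k:=\bigl((Q^k(M^2)+\mu(M^2))\,\Delta_k\bigr)^{1/2}.$$

Since $Q$ is a contraction on $L^{s/2}(\mu)$ and $\Delta_k\leqslant2$, Hölder's inequality yields

$$\mu(H_k^2)\leqslant4\|M\|_{L^s}^2\,(\mu\Delta_k)^{1-2/s}.$$

The right side decays exponentially, so $H=\sum_{k\geqslant0}H_k$ belongs to $L^2(\mu)$. Thus the series $u_i=\sum_{k\geqslant0}(Q^kf_i-\mu f_i)$ converges in $L^2(\mu)$, and $\mu$-almost everywhere

$$|u_i|\leqslant H,\qquad u_i-Qu_i=f_i-\mu f_i.$$

Let $\mathbb E_t$ denote conditional expectation given $Y_1,\dots,Y_t$, and set

$$D_{it}=u_i(Y_{t+1})-Qu_i(Y_t),\qquad G_t=H(Y_{t+1})+QH(Y_t),$$

$$N_{in}=\sum_{t=1}^nD_{it},\qquad V_n=\sum_{t=1}^n(G_t^2+\mathbb E_tG_t^2).$$

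Then $\mathbb E_tD_{it}=0$ and $|D_{it}|\leqslant G_t$. Telescoping gives

$$n\delta_n(f_i)=N_{in}+u_i(Y_1)-u_i(Y_{n+1})\leqslant N_{in}+H(Y_1)+\sqrt{V_n}.\tag{4.2}$$

The sum $V_n$ does not depend on $i$, and $V_n/n\to\sigma^2:=2\mathbb EG_1^2<\infty$ a.s. by the ergodic theorem.

(b) *One supermartingale.* For every real $x$ we have $e^{x-x^2}\leqslant1+x+x^2$. Indeed, $e^x\leqslant1+x+x^2$ for $x\leqslant1$, and $e^{x-x^2}\leqslant1$ for $x\geqslant1$. Hence, for $\lambda>0$,

$$\mathbb E_t\exp(\lambda D_{it}-\lambda^2G_t^2)\leqslant1+\lambda^2\mathbb E_tG_t^2\leqslant\exp(\lambda^2\mathbb E_tG_t^2).$$

So $\exp(\lambda N_{in}-\lambda^2V_n)$ is a supermartingale with initial value $1$ for the filtration $\sigma(Y_1,\dots,Y_{n+1})$. It follows that

$$Z_n=\sum_i\sum_{k\geqslant1}\frac1{w_ik^2}\exp\bigl(e^{-k}N_{in}-e^{-2k}V_n\bigr)$$

is a nonnegative supermartingale with finite initial value. It converges a.s. to a finite limit. In particular $Z_n\leqslant\ln n$ for all large $n$, and then every term of the double sum is at most $\ln n$.

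Take $k=\lceil\ln(1/c_n)\rceil$, so that $c_n/e\leqslant e^{-k}\leqslant c_n$ and $1\leqslant k\leqslant\ln n$. Taking the logarithm of the term with index $(i,k)$, we obtain for all $i$

$$N_{in}\leqslant c_nV_n+\frac e{c_n}\,(3\ln\ln n+\ln w_i)=nc_n\Bigl(\frac{V_n}n+3e+\frac{e\ln w_i}{\ln\ln n}\Bigr).$$

The last two terms of (4.2) are $O(\sqrt n)=o(nc_n)$ a.s. and do not depend on $i$. The lemma follows with $K=\sigma^2+9$. □

**Lemma 4.2.** *There is a nonrandom $K'$ such that almost surely, for all large $n$,*

$$\delta_n(m_0-m_\theta)\leqslant K'c_n\|\theta\|\qquad\text{for all }\theta\text{ with } n^{-1/2}\leqslant\|\theta\|<1.$$

**Proof.** Let $[\,\cdot\,]$ round each coordinate towards zero to an integer. For $j\geqslant1$ and $v\in\mathbb Z^q\setminus\{0\}$ put

$$f_{j,v}=2^j\bigl(m_{2^{1-j}[v/2]}-m_{2^{-j}v}\bigr),\qquad w_{j,v}=(j\|v\|)^{q+1}.$$

Since $\|v-2[v/2]\|\leqslant1$, (4.1) shows that $|f_{j,v}|\leqslant M$. Moreover $\sum_{j,v}1/w_{j,v}<\infty$, so Lemma 4.1 applies. Fix an outcome and an $n$ for which its bound holds for all $(j,v)$. The rest of the proof is deterministic.

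Given $\theta$, choose the integer $J$ with $2^{-J-1}\leqslant\|\theta\|<2^{-J}$. Then $0\leqslant J\leqslant\ln n$. The vectors $v_j=[2^j\theta]$ satisfy $v_J=0$, $v_{j-1}=[v_j/2]$ and $2^{-j}v_j\to\theta$. For $j=J+h$ with $h\geqslant1$, we have $1\leqslant\|v_j\|\leqslant2^h$ and $j\leqslant2^h\ln n$. Hence

$$\ln w_{j,v_j}\leqslant(q+1)(h\ln4+\ln\ln n)\leqslant3(q+1)\,h\ln\ln n.$$

The telescoping series

$$m_0-m_\theta=\sum_{j>J}2^{-j}f_{j,v_j}$$

is dominated by $M$, so $\delta_n$ may be applied term by term. Using $\sum_{h\geqslant1}h2^{-h}=2$, we get

$$\delta_n(m_0-m_\theta)\leqslant Kc_n\sum_{h\geqslant1}2^{-J-h}(3q+4)h\leqslant4(3q+4)Kc_n\|\theta\|.\qquad\square$$

**Proof of Theorem 2.1.** By (4.1), $\Phi$ is continuous on the compact set $\Theta$. Its minimizer is unique, so $\Phi-\Phi(0)$ is bounded away from zero on $\Theta\setminus U$. After decreasing $\alpha$, the inequality in Condition $\mathscr A$ therefore holds on all of $\Theta$.

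Let $n$ be so large that the bound of Lemma 4.2 holds, and put $\theta=\hat\theta_{n+p}$. By minimality, $\sum_{t=1}^n(m_0-m_\theta)(Y_t)\geqslant0$. Thus either $\|\theta\|<n^{-1/2}\leqslant c_n$, or

$$\alpha\|\theta\|^2\leqslant\Phi(\theta)-\Phi(0)\leqslant\delta_n(m_0-m_\theta)\leqslant K'c_n\|\theta\|.$$

In both cases $\|\hat\theta_{n+p}\|\leqslant\max(1,K'/\alpha)\,c_n$. Since $c_n/c_{n+p}\to1$, the theorem follows. □

**Proof of Corollary 3.1.** We return to the original parametrization. As $\Theta$ is bounded, Condition $\mathscr L$ holds with $\zeta=1$, and with $\tau=1$ in case (i) and $\tau=0$ in case (ii). It remains to check Condition $\mathscr A$.

Let $R(a)=\mathbb E\rho(\varepsilon_t-a)-\mathbb E\rho(\varepsilon_t)$. In case (i), $R(a)=a^2$. In case (ii), $R(a)=\int_0^a(2F(z)-1)\,\mathrm dz$, where $F$ is the distribution function of $\varepsilon_t$. In both cases $R(a)\geqslant c\min(a^2,1)$ for some $c>0$. Since $\varepsilon_{t+1}$ is independent of $\tilde X_t$,

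$$\Phi(\theta)-\Phi(\theta_0)\geqslant c\,\mathbb E\min\bigl\{(g(\tilde X_t\mid\theta)-g(\tilde X_t\mid\theta_0))^2,\,1\bigr\}.\tag{4.3}$$

If the right side vanishes, the continuous functions $g(\cdot\mid\theta)$ and $g(\cdot\mid\theta_0)$ coincide, because $\tilde X_t$ has a positive density. The second function has a kink at each of its $l-1$ thresholds. Hence the thresholds agree, and then so do the coefficients. This proves that $\theta_0$ is the unique minimizer.

Suppose that quadratic growth fails. Then there are points $\theta_i\to\theta_0$ in $\Theta\setminus\{\theta_0\}$ with

$$\frac{\Phi(\theta_i)-\Phi(\theta_0)}{\|\theta_i-\theta_0\|^2}\to0,\qquad\frac{\theta_i-\theta_0}{\|\theta_i-\theta_0\|}\to\eta\neq0.$$

For almost every $x$, the gradient $\nabla g(x\mid\theta_0)$ with respect to $\theta$ exists. Its components are

$$1,\ x_1,\dots,x_p,\qquad(x_d-r_{k-1})^+,\qquad-b_k\mathbf 1(x_d>r_{k-1})\qquad(k=2,\dots,l).$$

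By (4.3) and Fatou's lemma, $\eta^\top\nabla g(x\mid\theta_0)=0$ for almost every $x$. This linear combination has no jumps, so the coefficients of the indicators vanish. It has no kinks, so the coefficients of the positive parts vanish. What remains is an affine function equal to zero. Thus $\eta=0$, a contradiction. □
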